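\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\let\eps\varepsilon
\newcommand*{\defeq}{:=}
\newcommand*{\Ical}{\mathcal{I}}
\newcommand*{\WEFp}[1]{WEF1$^{+#1}$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\crefname{example}{Example}{Examples}

\title{WEF1 for Mixed Manna Can Force Linear Unfairness\\ on Both the Goods and the Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether indivisible mixed manna can be divided so that the allocation is
weighted envy-free up to one item (WEF1) and is also roughly fair on the goods alone and on the chores alone.
Garg and Sharma showed that both parts can be WEF1 if the overall envy may be as large as one good plus one chore.
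We show that this slack cannot be reduced at all.
For every fixed $\eta<1$ and $n\ge4$, and all large $m$, we construct an additive instance
with $n$ agents, $m$ items, and entitlement ratio $\Theta(m)$ in which
every allocation with envy at most one item plus an $\eta$ fraction of a second
is $\Omega(m)$ transfers away from weighted envy-freeness on the goods, and also on the chores.
The construction can also force an agent with a $2^{-\Omega(n)}$ share of the entitlement to do almost all the chores.
For two additive agents, in contrast, we compute in polynomial time a WEF1 allocation
that is WEF1 on one part and weighted envy-free up to one transfer on the other.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many fair division problems involve \emph{mixed manna}, a set of items that contains both goods and chores.
A department, for example, hands out offices as well as committee duties.
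The recipients may also have \emph{unequal entitlements}, as research groups of different sizes do.

Formally, $m$ indivisible items are to be partitioned among $n$ agents,
and agent $i$ has an additive valuation $v_i$ and an entitlement $w_i>0$.
Her envy for agent $j$ in an allocation $A$ is $v_i(A_j)/w_j-v_i(A_i)/w_i$.
The allocation is \emph{weighted envy-free up to one item} (WEF1) if any positive envy
disappears after deleting one item from $A_i$ or from $A_j$.

WEF1 looks only at net values, so it allows an agent to be loaded with chores and paid in goods.
One would often prefer the offices to be divided fairly and the duties to be divided fairly too.
With equal entitlements this comes for free: double round robin is envy-free up to one item
on the goods, on the chores, and overall \cite{aziz2022fair,aleksandrov2020two}.

For unequal entitlements, Garg and Sharma \cite{garg2024ef1} take a WEF1 allocation of the goods
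and a WEF1 allocation of the chores and combine them.
Their proof bounds the resulting envy by one good \emph{plus} one chore,
which implies weighted envy-freeness up to one transfer (WEF1T).
They also give examples in which a badly chosen WEF1 allocation of one part cannot be completed to a WEF1 allocation of all items.
This leaves open whether a better choice works, or at least a choice that is slightly less fair on the parts.
WEF1 allocations are now known to exist in general \cite{teh2026weighted,lin2026almost},
but those theorems say nothing about the parts.
We show that, in the worst case, fairness on both parts must be given up.

\subsection{Our Results}

Call an allocation \WEFp{\eta} if every envy disappears after deleting one item
and an $\eta$ fraction of a second, where one is a good of the envied agent and the other is a chore of the envious agent.
So $\eta=0$ is WEF1, and $\eta=1$ is what Garg and Sharma achieve with both parts WEF1.
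In \cref{sec:lb}, we prove that there is a sharp threshold at $\eta=1$.

\begin{enumerate}
\item For every $\eta<1$ there is an $\eps>0$ such that, for every $n\ge4$ and all large $m$,
some instance has no \WEFp{\eta} allocation that is weighted envy-free up to $\eps m$ transfers
on the goods, and none that is so on the chores (\cref{thm:linear}).
This is optimal up to the constant, since $m$ transfers always suffice.

\item For every $\eta<1$, every \WEFp{\eta} allocation may have to give all but $O(1)$ of $\Theta(m)$ chores
to an agent who holds a $2^{-\Omega(n)}$ share of the entitlement (\cref{thm:exp}).
Here $n$ is fixed and $m$ is large.
\end{enumerate}

In both results the goods are identical, the chores are identical, and everyone agrees on which is which.
It follows that for $n\ge4$, no algorithm can guarantee WEF1 by first dividing one part
with $o(m)$ transfers' worth of envy and then dividing the other part.

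Our instances have integer entitlements with sum $W=\Theta(m)$ and ratio $\Theta(m)$.
In \cref{sec:ub}, we show that a large $W$ is necessary for identical goods and identical chores,
where $W-1$ transfers on each part are always compatible with WEF1 (\cref{thm:W}).
We then treat two agents with arbitrary additive valuations and entitlements.
For them, a WEF1 allocation that is WEF1 on one part and WEF1T on the other can be found in polynomial time (\cref{thm:two}).
Which part is WEF1 cannot be prescribed (\cref{ex:chores,ex:goods}).

\subsection{Related Work}

\Cref{table:results} compares our results with earlier ones.

\begin{table}[htb]
\centering
\caption{Fairness overall and on the two parts, for additive valuations.}
\label{table:results}
\vspace{0.5em}
\small
\begin{tabular}{llllc}
\toprule
agents & overall & parts & guaranteed? & source\\
\midrule
any $n$, equal entitlements & EF1 & both EF1 & yes & \cite{aleksandrov2020two}\\
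any $n$ & \WEFp{1} & both WEF1 & yes & \cite{garg2024ef1}\\
any $n$ & WEF1 & no requirement & yes & \cite{teh2026weighted,lin2026almost}\\
\midrule
$n\ge4$ & \WEFp{\eta}, $\eta<1$ & at least one within $\eps m$ transfers & no & Thm.~\ref{thm:linear}\\
$n=2$ & WEF1 & a prescribed part WEF1 & no & Ex.~\ref{ex:chores}, \ref{ex:goods}\\
$n=2$ & WEF1 & one WEF1, the other WEF1T & yes & Thm.~\ref{thm:two}\\
\bottomrule
\end{tabular}
\end{table}

Picking sequences give WEF1 for goods \cite{chakraborty2021weighted}
and for chores \cite{wu2023weighted,springer2024almost}.
For mixed manna, Teh \cite{teh2026weighted} and Lin, Liu, Tao, and Zhou \cite{lin2026almost}
obtain WEF1 by first merging goods and chores into larger objects.
By our lower bound, no modification of their algorithms can keep either part nearly fair on all instances.

Fairness by parts was introduced by Aleksandrov and Walsh \cite{aleksandrov2020two} for equal entitlements.
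They classify each item by its sign for its owner, which agrees with our classification when all agents agree on signs.
The closest negative results are those of Garg and Sharma \cite[Sections 3.2 and 3.3]{garg2024ef1},
which rule out ordinal algorithms and particular first phases of two-phase algorithms.
Their examples were our starting point.

Envy-freeness up to one good and one chore appears as EF[1,1] in \cite{shoshan2023efficient}.
We borrow the idea of deleting a fraction of an item from the notions WEF$(x,y)$ of \cite{chakraborty2022revisited},
although our family of notions is different.
WEF1 for mixed manna is also known to conflict with fractional Pareto optimality \cite{mackenzie2026when,lin2026almost}.
Our lower bounds impose no efficiency requirement.

\section{Preliminaries}

\subsection{Fair Division Instances}

An instance consists of agents $1,\ldots,n$, a set of $m$ items,
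additive valuations $v_i$, and entitlements $w_i>0$. Let $W\defeq\sum_i w_i$.
An allocation $A=(A_1,\ldots,A_n)$ is a partition of all the items.
As in \cite{garg2024ef1}, $C$ is the set of \emph{chores}, the items that every agent values negatively,
and $G$ is the set of remaining items. We call $G$ and $C$ the two \emph{parts}.

A \emph{two-type} instance has $p$ goods, each worth $1$ to every agent,
and $q$ chores, each worth $-d_i<0$ to agent $i$.
Agent $i$'s \emph{quotas} are $pw_i/W$ goods and $qw_i/W$ chores.
Given an allocation, let $a_i$ and $b_i$ be the numbers of goods and chores in $A_i$, and let
\[ x_i\defeq a_i/w_i, \qquad y_i\defeq b_i/w_i. \]

\subsection{Fairness}

For an allocation $A$ and agents $i,j$, define
\begin{align*}
E_{ij}&\defeq\frac{v_i(A_j)}{w_j}-\frac{v_i(A_i)}{w_i},\\
\gamma_{ij}&\defeq\frac{\max(\{0\}\cup\{v_i(t):t\in A_j\})}{w_j},
\qquad
\kappa_i\defeq\frac{\max(\{0\}\cup\{-v_i(t):t\in A_i\})}{w_i}.
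\end{align*}
Agent $i$ \emph{envies} $j$ if $E_{ij}>0$.

\begin{definition}
For $\eta\in[0,1]$, an allocation is \WEFp{\eta} if for all agents $i,j$,
\[ E_{ij}\le\max(\gamma_{ij},\kappa_i)+\eta\min(\gamma_{ij},\kappa_i). \]
It is WEF1 if this holds for $\eta=0$.
\end{definition}

\begin{definition}
An allocation is \emph{WEF up to $k$ transfers} if, for all $i,j$, one can move at most $k$ items
between $A_i$ and $A_j$ so that $i$ does not envy $j$. WEF1T is the case $k=1$.
An allocation has a property \emph{on} a part $P$ if $(A_1\cap P,\ldots,A_n\cap P)$ has that property.
\end{definition}

A transfer can do at least as much as a deletion, so our lower bounds also apply to envy-freeness up to $k$ deleted items.
None of these notions changes when all entitlements are scaled by the same factor.
In a two-type instance, every \WEFp{\eta} allocation satisfies
\begin{equation}
\label{eq:basic}
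(x_j-d_iy_j)-(x_i-d_iy_i)\le\frac1{w_j}+\frac{d_i}{w_i}\qquad\text{for all }i,j.
\end{equation}

We use one external result.
It shows that our lower bounds are not vacuous, and it is a step in the proof of \cref{thm:W}.

\begin{theorem}[{\cite[Theorem 3.1]{teh2026weighted}, \cite[Theorem 3.9]{lin2026almost}}]
\label{thm:exist}
Every additive mixed manna instance with positive entitlements has a WEF1 allocation.
\end{theorem}

\section{Lower Bounds}
\label{sec:lb}

\subsection{Two Small Examples}

We begin with a two-type instance in which \emph{no} WEF1 allocation of the chores can be completed to a WEF1 allocation.

\begin{example}
\label{ex:chores}
Let $w=(2,5)$, $p=4$, $q=2$, and $d=(2/5,1/4)$.
To be WEF1 on the chores, we must give each agent one chore.
If $a_1\ge2$, then
$E_{21}\ge\frac78-\frac7{20}=\frac{21}{40}>\frac12\ge\max(\gamma_{21},\kappa_2)$.
If $a_1\le1$, then
$E_{12}\ge\frac{13}{25}-\frac3{10}=\frac{11}{50}>\frac15\ge\max(\gamma_{12},\kappa_1)$.
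\end{example}

Starting with the goods can fail in the same way.

\begin{example}
\label{ex:goods}
Let $w=(2,5)$, $p=2$, $q=4$, and $d=(4,5/2)$.
To be WEF1 on the goods, we must give each agent one good.
If $b_1\ge2$, then
$E_{12}\ge-\frac75+\frac72=\frac{21}{10}>2\ge\max(\gamma_{12},\kappa_1)$.
If $b_1\le1$, then
$E_{21}\ge-\frac34+\frac{13}{10}=\frac{11}{20}>\frac12\ge\max(\gamma_{21},\kappa_2)$.
\end{example}

Both examples can be repaired by moving one item.
Our main construction turns a rounding conflict of this kind into one whose repair moves a constant fraction of the items.

\subsection{The Construction}

There are two large agents and some pairs of small agents.
Agent 2 barely minds chores, and agent 1 minds them enormously.
If the number of goods that agent 2 holds per unit of entitlement lies in a certain window,
then the two members of a pair cannot both hold a chore.
Each pair has its own window, and together the windows cover every value that this number can take.
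So some small agent is free of chores, and agent 1 then cannot hold two chores.
Agent 2 has to take nearly all of them, and must be paid for this with agent 1's goods.

Fix $\eta\in[0,1)$ and integers $K\ge1$ and $n\ge2K+2$. Define
\begin{align*}
r&\defeq\left\lceil\frac2{1-\eta}\right\rceil, &
\omega&\defeq r+\frac1r, &
\sigma&\defeq\frac1{4(r^2+1)}, &
\delta&\defeq\frac\sigma{2\omega},\\
\tau&\defeq\frac{1-2\sigma}{1-3\sigma}, &
\Lambda&\defeq\frac{1+\tau^K}2, &
\phi&\defeq1-\frac1\Lambda.
\end{align*}
Note that $r\ge2$, $\tau>1$, $0<\phi<1$, and $\omega(1-4\sigma)=r$.
For $\eta=0$, we have $\omega=5/2$ and $\tau=18/17$.

Let $\Ical$ be the two-type instance with
\[ q\defeq\left\lfloor\frac{\sigma m}{4\tau^K}\right\rfloor\text{ chores}
\qquad\text{and}\qquad p\defeq m-q\text{ goods}, \]
and with the agents of \cref{table:instance}.
If $n>2K+2$, the remaining agents are copies of $\mu_0$.
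All agents other than 1 and 2 are called \emph{small}.

\begin{table}[htb]
\centering
\caption{The agents of $\Ical$. Here $k$ ranges over $\{0,\ldots,K-1\}$.}
\label{table:instance}
\vspace{0.5em}
\begin{tabular}{lcccc}
\toprule
agent $i$ & $1$ & $2$ & $\ell_k$ & $\mu_k$\\
\midrule
entitlement $w_i$ & $(\Lambda-1)w_2$ & $p/(1-2\sigma)$ & $\tau^k$ & $\omega\tau^k$\\
cost of a chore $d_i$ & $m$ & $\delta$ & $1/\omega$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Throughout this section, $m$ is sufficiently large in terms of $\eta$, $K$, and $n$,
and asymptotic notation hides constants that depend only on these three parameters. We have
\begin{equation}
\label{eq:params}
\frac qp\le\frac\sigma{2\tau^K},\qquad
W=\Lambda w_2+O(1),\qquad
\frac{w_1}{w_1+w_2}=\phi,\qquad
p,q,w_1,w_2=\Theta(m).
\end{equation}
The entitlements are rational, with a common denominator that does not depend on $m$.
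So they can be scaled to integers with sum $\Theta(m)$.

\subsection{Analysis}

Let $A$ be any \WEFp{\eta} allocation of $\Ical$.
We first show that agent 2 falls in the window of some pair.

\begin{lemma}
\label{lem:window}
There is a $k\in\{0,\ldots,K-1\}$ such that $s\defeq\tau^k$ satisfies
\[ 1-3\sigma\le sx_2\le1-2\sigma\qquad\text{and}\qquad s\left(y_2+\frac1{w_2}\right)<\sigma. \]
\end{lemma}
\begin{proof}
We have $x_2\le p/w_2=1-2\sigma$.
For a lower bound, take \eqref{eq:basic} with $i=2$, multiply it by $w_j$, and sum over all $j$. This gives
$p-\delta q\le W(x_2-\delta y_2)+n+\delta W/w_2$.
By \eqref{eq:params} and $\delta<1$,
\[ x_2\ge\frac{p-\delta q-n}W-\frac\delta{w_2}\ge\frac{(1-2\sigma)(1-\sigma/2)}\Lambda-O(1/m). \]
Since $1/\tau<1-\sigma$, we have $\Lambda\tau^{-K}=(1+\tau^{-K})/2<1-\sigma/2$.
Hence $x_2\ge(1-2\sigma)\tau^{-K}$ for large $m$.
So for some $k\in\{0,\ldots,K-1\}$, the number $\tau^kx_2$ lies between
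$(1-2\sigma)/\tau=1-3\sigma$ and $1-2\sigma$.

Finally, $w_2\ge p$ gives $s(y_2+1/w_2)\le\tau^K(q+1)/p\le\sigma/2+O(1/m)<\sigma$.
\end{proof}

The next lemma is the only place where we need $\eta<1$.

\begin{lemma}
\label{lem:pair}
For $k$ as in \cref{lem:window}, at least one of $\ell_k$ and $\mu_k$ has no chore.
\end{lemma}
\begin{proof}
Write $\ell=\ell_k$ and $\mu=\mu_k$, so that $w_\ell=s$ and $w_\mu=\omega s$.
Assume that $b_\ell\ge1$ and $b_\mu\ge1$.

\textbf{Step 1}: $v_\ell(A_\ell)\le1-1/\omega$.\\
This is immediate if $a_\ell\le1$, so let $a_\ell\ge2$.
By \eqref{eq:basic} for the pair $(2,\ell)$ and \cref{lem:window},
\[ a_\ell-\delta b_\ell\le1+sx_2+\frac{s\delta}{w_2}\le2-\sigma. \]
Thus $\delta b_\ell\ge a_\ell-2+\sigma\ge\sigma a_\ell/2$.
As $\delta=\sigma/(2\omega)$, this says that $b_\ell/\omega\ge a_\ell$, i.e., $v_\ell(A_\ell)\le0$.

\textbf{Step 2}: $v_\ell(A_\mu)\ge r+1-1/\omega$.\\
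By \eqref{eq:basic} for the pair $(\mu,2)$ and \cref{lem:window},
\[ a_\mu-b_\mu+1\ge\omega s\left(x_2-y_2-\frac1{w_2}\right)>\omega(1-4\sigma)=r. \]
Both ends are integers, so $a_\mu-b_\mu\ge r$. Hence
$v_\ell(A_\mu)=a_\mu-b_\mu/\omega\ge r+(1-1/\omega)b_\mu\ge r+1-1/\omega$.

\textbf{Step 3}: $\ell$ envies $\mu$ too much.\\
Steps 1 and 2, together with $\omega=r+1/r$, give
\[ E_{\ell\mu}\ge\frac{r+1-1/\omega}{\omega s}-\frac{1-1/\omega}s
=\frac{2-1/r-1/\omega}{\omega s}>\frac{2-2/r}{\omega s}\ge\frac{1+\eta}{\omega s}. \]
But $\gamma_{\ell\mu}$ and $\kappa_\ell$ are both at most $1/(\omega s)$.
This contradicts the assumption that $A$ is \WEFp{\eta}.
\end{proof}

\begin{lemma}
\label{lem:one}
Agent 1 has at most one chore.
\end{lemma}
\begin{proof}
By \cref{lem:pair}, some small agent $j$ has $b_j=0$. Since $\gamma_{1j}\le x_j$,
\[ x_j-x_1+d_1y_1=E_{1j}\le\gamma_{1j}+\kappa_1\le x_j+\frac{d_1}{w_1}. \]
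Hence $d_1(b_1-1)\le a_1\le p$. As $d_1=m>p$, we get $b_1\le1$.
\end{proof}

\begin{lemma}
\label{lem:small}
The small agents hold $O(1)$ chores in total.
\end{lemma}
\begin{proof}
Let $j$ be a small agent, so that $w_j=O(1)$ and $1/\omega\le d_j\le1$.
\Cref{lem:window} implies $x_2-y_2-1/w_2>0$ and $x_2+1/w_2<1$.
So \eqref{eq:basic} for the pairs $(j,2)$ and $(2,j)$ gives, respectively,
\[ a_j-d_jb_j\ge-1\qquad\text{and}\qquad a_j-\delta b_j\le1+w_j. \]
Subtracting and using $d_j-\delta\ge1/(2\omega)$, we obtain $b_j\le2\omega(2+w_j)$.
\end{proof}

\begin{lemma}
\label{lem:gap}
We have $b_2\ge q-O(1)$ and $a_1\le\phi(p-\delta q)+O(1)$. Moreover,
\[ y_2-y_1\ge\frac{q-O(1)}{w_2}\qquad\text{and}\qquad
x_2-x_1\ge\delta(y_2-y_1)-O(1/m)\ge\frac{\delta q-O(1)}{w_2}. \]
\end{lemma}
\begin{proof}
The bounds on $b_2$ and $y_2-y_1$ follow from \cref{lem:one,lem:small}.
The bound on $x_2-x_1$ is \eqref{eq:basic} for the pair $(2,1)$. Finally,
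\[ p\ge a_1+a_2=(w_1+w_2)x_1+w_2(x_2-x_1)\ge\frac{a_1}\phi+\delta q-O(1). \qedhere \]
\end{proof}

\subsection{Main Theorems}

\begin{theorem}
\label{thm:linear}
For every $\eta\in[0,1)$ there is an $\eps>0$ with the following property.
For every $n\ge4$ and all sufficiently large $m$, there is a two-type instance with $n$ agents, $m$ items,
and integer entitlements with sum $\Theta(m)$, in which every \WEFp{\eta} allocation
\begin{enumerate}
\item is not WEF up to $\eps m$ transfers on the goods,
\item is not WEF up to $\eps m$ transfers on the chores, and
\item leaves agent 1 at least $\eps m$ below her quota of goods and at least $\eps m$ below her quota of chores.
\end{enumerate}
\end{theorem}
\begin{proof}
Use $\Ical$ with $K=1$, and let $\eps\defeq\phi\delta\sigma/(8\tau)$, which depends only on $\eta$.
Then $\phi q\ge\phi\delta q\ge2\eps m-O(1)$.

Moving one good between $A_1$ and $A_2$ changes $x_2-x_1$ by $1/w_1+1/w_2=1/(\phi w_2)$.
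By \cref{lem:gap}, agent 1 therefore envies agent 2 on the goods until at least $\phi\delta q-O(1)$ goods have been moved.
In the same way, agent 2 envies agent 1 on the chores until at least $\phi q-O(1)$ chores have been moved.
Both numbers exceed $\eps m$ for large $m$.

By \eqref{eq:params}, agent 1's quotas are $\phi p-O(1)$ goods and $\phi q-O(1)$ chores.
The third claim now follows from \cref{lem:one,lem:gap}.
\end{proof}

The third claim shows that WEF1 is also incompatible with making bundle sizes roughly proportional to entitlements.
This needs both kinds of items.
With only identical goods, WEF1 gives $(a_i-1)/w_i\le\min_jx_j\le p/W$,
so nobody exceeds her quota by more than one and nobody is more than $n-1$ below it.
The same holds with only identical chores.

With more pairs, agent 2 can be made very small.

\begin{theorem}
\label{thm:exp}
For every $\eta\in[0,1)$ there is a $\tau>1$ with the following property; for WEF1, one can take $\tau=18/17$.
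For every $K\ge1$, every $n\ge2K+2$, and all sufficiently large $m$,
there is a two-type instance with $n$ agents, $m$ items, and $\Theta(m)$ chores,
such that in every \WEFp{\eta} allocation,
\begin{enumerate}
\item an agent with more than a $1-2\tau^{-K}$ share of the entitlement gets at most one chore, and
\item an agent with less than a $2\tau^{-K}$ share of the entitlement gets all but $O(1)$ of the chores.
\end{enumerate}
\end{theorem}
\begin{proof}
In $\Ical$, we have $w_2/W<1/\Lambda<2\tau^{-K}$,
and $w_1/W=1-1/\Lambda-O(1/m)>1-2\tau^{-K}$ for large $m$.
Now apply \cref{lem:one,lem:gap}.
\end{proof}

Garg and Sharma show that an allocation cannot always be WEF1 for all instances that are \emph{ordinally compatible},
i.e., in which each agent has the same ranking of the items and the same signs.
With at least four agents, the failure can be linear.

\begin{corollary}
For every fixed $\eta\in[0,1)$ and $n\ge4$, and all large $m$,
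there are two ordinally compatible instances with the same entitlements such that
every \WEFp{\eta} allocation of the first needs $\Omega(m)$ transfers to remove some agent's envy in the second.
\end{corollary}
\begin{proof}
Take $\Ical$ with $K=1$, and obtain the second instance by changing $d_1$ to $\delta/2$.
In the second instance, \cref{lem:gap} gives
$E_{12}=(x_2-x_1)-\frac\delta2(y_2-y_1)\ge(\delta q/2-O(1))/w_2$.
One transfer changes $E_{12}$ by at most $1/(\phi w_2)$.
\end{proof}

\section{Upper Bounds}
\label{sec:ub}

\subsection{Small Integer Entitlements}

In \cref{thm:linear}, the number of transfers is $\Omega(W)$.
For two-type instances, this dependence on the entitlements is tight.

\begin{theorem}
\label{thm:W}
Every two-type instance with integer entitlements that sum to $W$ has a WEF1 allocation
that is WEF up to $W-1$ transfers on each part.
\end{theorem}
\begin{proof}
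Give each agent $i$ exactly $w_i\lfloor p/W\rfloor$ goods and $w_i\lfloor q/W\rfloor$ chores.
Allocate the leftover items using \cref{thm:exist}.
The first step contributes zero to every $E_{ij}$ and cannot decrease $\gamma_{ij}$ or $\kappa_i$, so the result is WEF1.
At most $W-1$ goods and at most $W-1$ chores were left over.
Moving $j$'s leftover goods to $i$ removes $i$'s envy for $j$ on the goods,
and moving $i$'s leftover chores to $j$ removes it on the chores.
\end{proof}

\subsection{Algorithm for Two Agents}

We now allow arbitrary additive valuations, including disagreement about signs.
Scale the entitlements so that $w_1+w_2=1$, and let $j$ denote the agent other than $i$.
For an allocation of a set $P$, agent $i$'s \emph{shortfall} is $w_iv_i(P)$ minus the value of her bundle.
It equals $w_1w_2E_{ij}$, and it is additive over the two parts.
So the WEF1 condition holds for agent $i$ if her shortfall is at most $0$,
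or at most $w_iv_i(g)$ for some $g\in A_j$, or at most $w_j|v_i(c)|$ for some chore $c\in A_i$.

As in the adjusted winner procedure \cite{brams1996fair}, we start from fractional allocations that split at most one item.

\begin{lemma}
\label{lem:frac}
For each part $P$, we can find in polynomial time a fractional allocation of $P$
in which both shortfalls are at most $0$ and at most one item is split.
A split item of $G$ has positive value for both agents.
\end{lemma}
\begin{proof}
Let $z\in[0,1]^P$ describe agent 1's bundle.
Maximize agent 1's value subject to agent 2 getting value at least $w_2v_2(P)$.
The point $z=(w_1,\ldots,w_1)$ is feasible, so both shortfalls are at most $0$ at an optimum.
There is only one constraint besides the box, so an optimal vertex has at most one fractional coordinate.
If the split item is worth at least $0$ to one agent and at most $0$ to the other,
give all of it to the former. This harms neither agent.
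\end{proof}

Let $g\in G$ and $c\in C$ be the split items, when they exist,
and let $\alpha_i$ and $\beta_i$ be agent $i$'s fractions of $g$ and $c$.
Giving a split item entirely to one agent yields the following upper bounds on the shortfalls within its part.
\begin{equation}
\label{eq:round}
\begin{array}{lcc}
 & \text{shortfall of }i & \text{shortfall of }j\\[2pt]
g\text{ goes to }i & -\alpha_jv_i(g) & \alpha_jv_j(g)\\[2pt]
c\text{ goes to }i & \beta_j|v_i(c)| & -\beta_j|v_j(c)|
\end{array}
\end{equation}
The \emph{default owner} of $g$ is an agent $i$ with $\alpha_i\ge w_i$,
and the default owner of $c$ is an agent $i$ with $\beta_i\ge w_i$. Ties are broken arbitrarily.
By \eqref{eq:round}, a part is WEF1 if its split item goes to the default owner.
It is WEF1T in either case, because moving the split item satisfies the only agent who can be envious.

\begin{theorem}
\label{thm:two}
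For two agents with additive valuations and arbitrary entitlements,
we can compute in polynomial time a WEF1 allocation
that is WEF1 on one of the two parts and WEF1T on the other.
\end{theorem}
\begin{proof}
Start from \cref{lem:frac}.
It suffices to assign the split items so that the allocation is WEF1 and at most one of them misses its default owner.

If some part has no split item, then that part is envy-free, and we use the default on the other part.
If $g$ and $c$ have the same default owner, we give her both.
By \eqref{eq:round}, each agent then has a positive shortfall in at most one part, so the allocation is WEF1.

Otherwise, name the agents so that $g$ defaults to agent 2 and $c$ defaults to agent 1. Define
\[ e\defeq\frac{\alpha_1}{w_1}\le1,\qquad f\defeq\frac{\beta_2}{w_2}\le1,\qquad
U\defeq w_1v_2(g),\qquad V\defeq w_2|v_2(c)|. \]

\textbf{Case 1}: $e+f\le1$.\\
Use both defaults. Agent 2's shortfall is at most $0$. Agent 1's is at most
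\[ e\,w_1v_1(g)+f\,w_2|v_1(c)|\le\max\bigl(w_1v_1(g),\,w_2|v_1(c)|\bigr). \]

\textbf{Case 2}: $e+f>1$ and $U\le V$.\\
Give both items to agent 1. Her shortfall is at most $\beta_2|v_1(c)|\le w_2|v_1(c)|$. Agent 2's is at most
\[ \alpha_2v_2(g)-\beta_2|v_2(c)|=w_2v_2(g)+(1-e)U-fV\le w_2v_2(g). \]

\textbf{Case 3}: $e+f>1$ and $U>V$.\\
Give both items to agent 2. Agent 1's shortfall is at most $\alpha_1v_1(g)\le w_1v_1(g)$. Agent 2's is at most
\[ \beta_1|v_2(c)|-\alpha_1v_2(g)=w_1|v_2(c)|+(1-f)V-eU\le w_1|v_2(c)|. \]

In every case the allocation is WEF1 and at least one default is used.
\end{proof}

Unlike the two-agent algorithm of \cite{garg2024ef1}, this one makes no claim of Pareto optimality.

\section{Conclusion and Open Problems}

Dividing the goods and the chores separately keeps both parts WEF1 and bounds the envy by one good plus one chore.
With four or more agents, reducing that bound by any fixed fraction of the smaller term
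can make both parts unfair by a constant fraction of all the items.
With two agents, WEF1 costs almost nothing on the parts.

Three questions remain.
First, we do not know whether three agents behave like two or like four.
Second, \cref{thm:W} covers only two-type instances. For general additive valuations,
it is open whether the number of transfers can be bounded in terms of the entitlements alone.
Third, \cref{thm:exp} makes an agent exceed her quota of chores by a factor of $2^{\Omega(n)}$,
whereas agent 1's proven loss of goods is only a small fraction of her quota.
Can WEF1 force an agent to lose almost all of her quota of goods, when that quota is $\Omega(m)$?

\end{document}
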